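\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{\bfseries Optimal rates of nonmonotone proximal gradient methods under local Lipschitz continuity: beyond the Kurdyka--{\L}ojasiewicz exponent}
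\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
Nonmonotone proximal gradient (NPG) methods minimize the sum of a smooth function and a lower semicontinuous function. For both the average and the max line search, a locally Lipschitz gradient and the Kurdyka--{\L}ojasiewicz (KL) property are known to give convergence of the iterates, with upper bounds on the rate in terms of the KL exponent. We show that, under the same hypotheses, the KL exponent can be replaced by a radial exponent, which tests the KL inequality on a smaller set. This can turn an arbitrarily slow power bound into linear convergence. For objectives definable in an o-minimal structure we then determine all possible sublinear rates. Every NPG sequence with an accumulation point converges R-linearly or obeys matching upper and lower bounds from a finite list, which depends only on the objective and the limit. Conversely, each rate in the list occurs for some splitting of the objective. In particular, the bound given by the best radial exponent is optimal for every individual semialgebraic objective.\par}

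\section{Introduction}

This paper concerns the composite problem
\begin{equation}\label{Q}\tag{Q}
 \min_{x\in\X}\ q(x):=f(x)+g(x)
\end{equation}
on a Euclidean space $\X$, with $f\colon\X\to\R$ continuously differentiable and $g\colon\X\to\R\cup\{\infty\}$ proper and lower semicontinuous. Neither function has to be convex, and $g$ may be discontinuous on its domain.

An NPG method accepts a trial point when its value lies sufficiently far below a reference value $R_k\ge q(x^k)$. In the \emph{average} line search of Zhang and Hager \cite{ZH}, $R_k$ is a weighted mean of the past values. In the \emph{max} line search of Grippo, Lampariello and Lucidi \cite{GLL}, it is the largest of the last $m+1$ values.

Without a global Lipschitz constant for $\nabla f$, stationarity of accumulation points was studied in \cite{KM,DM}, and convergence of the monotone method under the KL property in \cite{JKM}. Our starting point is the work of Jia and Wang \cite{JW1} on both nonmonotone rules. Their main theorems assume that $\nabla f$ is locally Lipschitz and that $q$ has the KL property at an accumulation point $\bar x$. They state that $x^k\to\bar x$ and that a desingularization function $ct^\theta$ gives linear convergence for $\theta\ge\frac12$ and
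\begin{equation}\label{old}
 R_k-q(\bar x)=O\big(k^{-\frac1{1-2\theta}}\big),\qquad
 \|x^k-\bar x\|=O\big(k^{-\frac\theta{1-2\theta}}\big)
\end{equation}
for $\theta<\frac12$. They require weights above $4/5$ in the average case and continuity of $q$ on its domain in the max case. Kanzow and Lehmann \cite{KaL} allow any positive lower bound on the weights, and Jia and Wang \cite{JW2} have recently removed the continuity assumption. Abstract nonmonotone schemes are treated in \cite{QP,QZH,QGLL,LMS}, and \cite{LMS} obtains superlinear convergence for the max rule when $\theta>\frac12$. For $\theta<\frac12$, the estimates that these papers provide for NPG methods remain of the form \eqref{old}, which goes back to Attouch and Bolte \cite{AB}.

The bounds \eqref{old} are attained for $q(x)=|x|^{1/\theta}$. This does not tell us whether they are right for a given objective, or how fast a given sequence converges. We answer these questions in three steps, for both line searches and without the two restrictions just mentioned.
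\begin{enumerate}[(1)]
\item \emph{A better exponent under the same hypotheses} (Theorem~\ref{T:radial}). In \eqref{old}, $\theta$ can be replaced by any exponent for which the KL inequality holds merely at the points where the slope is at most a constant times $(q(x)-q(\bar x))/\|x-\bar x\|$. In Example~\ref{E:horn} this gives linear convergence, while \eqref{old} gives at best $O(k^{-1/\nu})$ for the iterates, with $\nu$ arbitrarily large.
\item \emph{The exact order of each sequence} (Theorem~\ref{T:exact}). If $q$ is definable near $\bar x$ in any o-minimal structure, a sequence that is not R-linear has the order of one of finitely many scalar gradient flows. For semialgebraic $q$, there is a finite set $\Lambda\subset\mathbb Q\cap(0,\frac12)$, depending only on $q$ and $\bar x$, such that each of these sequences satisfies, for some $\lambda\in\Lambda$,
\[
 R_k-q(\bar x)\asymp k^{-\frac1{1-2\lambda}},\qquad
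 \|x^k-\bar x\|\asymp k^{-\frac\lambda{1-2\lambda}}.
\]
\item \emph{A converse} (Theorem~\ref{T:converse}). Every rate in the list is attained for some splitting $q=f+g$. For semialgebraic $q$, no sublinear bound formulated in terms of $q$ and $\bar x$ alone can therefore improve on (1). We also obtain a necessary and sufficient condition for linear convergence (Corollary~\ref{C}).
\end{enumerate}

The closest antecedents of (2) concern smooth flows in continuous time. Kurdyka, Mostowski and Parusi\'nski \cite{KMP} found finitely many characteristic exponents of an analytic function by examining the region where the gradient has a substantial radial component. Kurdyka and Parusi\'nski \cite{KP} developed this approach in o-minimal structures, and Choi and Hung \cite{CH} derived exact rates for analytic flows. Our radial exponents and valleys adapt the idea of \cite{KMP,KP}. Upper bounds by comparison with a scalar flow appear in \cite{BBJ}.

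Those arguments differentiate along a trajectory. An NPG sequence can increase $q$, jump across discontinuities and change its stepsize arbitrarily, so a different tool is needed. Ours is Lemma~\ref{L:length}, which counts steps of a given size by covering the near-critical values, in the spirit of Yomdin \cite{Y}. It treats both line searches at once, and it does not need a concave desingularization function. The latter feature lets us apply it on each distance scale separately.

Section~\ref{S:pre} collects definitions and quoted facts. Section~\ref{S:KL} presents the method and proves (1). Section~\ref{S:def} proves (2) and (3), and Section~\ref{S:con} closes with the scope of the results.

\section{Preliminaries}\label{S:pre}

Let $n=\dim\X$, fix orthonormal coordinates, and write $B_\rho(x)$ for the closed ball of radius $\rho$ about $x$. We use the conventions $\dist(0,\emptyset)=1/0=\infty$ and $1/\infty=0$. The notation $a\asymp b$ means that $a/b$ stays between two positive constants, for all large indices or all small positive arguments. A sequence converges \emph{R-linearly} if its distance to the limit is $O(\beta^k)$ for some $\beta\in(0,1)$. In proofs, $c$ and $C$ denote positive constants that may change from line to line.

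We write $\partial q$ for the limiting subdifferential. For $\kappa>0$ and $x\in\dom q$, let $\partial_\kappa q(x)$ be the set of all $w\in\X$ with
\begin{equation}\label{prox}
 q(y)\ge q(x)+\langle w,y-x\rangle-\frac\kappa2\|y-x\|^2\qquad\forall y\in B_{1/\kappa}(x),
\end{equation}
and define the slope $\sigma_\kappa(x):=\dist(0,\partial_\kappa q(x))$. The set $\partial_\kappa q(x)$ is closed and convex, grows with $\kappa$, and lies in $\partial q(x)$. Hence $\sigma_\kappa(x)$ is nonincreasing in $\kappa$, and $\sigma_\kappa(x)\ge\dist(0,\partial q(x))$.

\begin{definition}
The function $q$ has the \emph{KL property} at $\bar x\in\dom q$ if there are $\eta>0$ and a continuous concave function $\chi$ on $[0,\eta]$, with $\chi(0)=0$ and a positive continuous derivative on $(0,\eta)$, such that
\[
 \chi'\big(q(x)-q(\bar x)\big)\dist(0,\partial q(x))\ge1
\]
whenever $x\in B_\eta(\bar x)$ and $0<q(x)-q(\bar x)<\eta$. If $\chi(t)=ct^\theta$ with $\theta\in(0,1]$, we call $\theta$ a \emph{KL exponent}.
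\end{definition}

This is the convention of \cite{JW1}, in which larger exponents are better.

\begin{definition}\label{D:radial}
A number $\lambda\in(0,\frac12]$ is a \emph{radial exponent} of $q$ at $\bar x\in\dom q$ if for every $\kappa>0$ there are $c,\eta>0$ such that
\begin{equation}\label{radial}
 \sigma_\kappa(x)\ge\min\Big\{\frac{\kappa t}{\|x-\bar x\|},\ ct^{1-\lambda}\Big\}
\end{equation}
whenever $x\in B_\eta(\bar x)$ and $t:=q(x)-q(\bar x)\in(0,\eta)$.
\end{definition}

If $\theta$ is a KL exponent, then $\min\{\theta,\frac12\}$ is a radial exponent, because the second term in \eqref{radial} is already a lower bound.

In Section~\ref{S:def}, \emph{definable} refers to a fixed o-minimal structure on the real field. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure generated by the latter and $\exp$. Sets described by first-order formulas in definable data are definable. We use the following standard facts; see \cite{vdDM} for (D1)--(D4) and \cite{BDLS,ABRS} for (D5).
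\begin{enumerate}[(D1)]
\item A definable function of one variable is piecewise $C^2$ and piecewise constant or strictly monotone, with finitely many pieces. In particular, it has one-sided limits in $[-\infty,\infty]$.
\item The members of a definable family of subsets of $\R$ have a uniformly bounded number of connected components.
\item A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the limit of a definable curve in that set.
\item In a polynomially bounded structure, a positive definable function on $(0,\varepsilon)$ is asymptotic at $0$ to $at^\lambda$, with $a>0$ and $t\mapsto t^\lambda$ definable. The semialgebraic and globally subanalytic structures are polynomially bounded, and there $\lambda\in\mathbb Q$.
\item A proper lower semicontinuous definable function has the KL property, with a definable $\chi$, wherever its limiting subdifferential is nonempty.
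\end{enumerate}

Finally, we need Whitney's extension theorem in the following form \cite[Chapter~VI, Theorem~4]{Stein}. There is a constant $C_n>0$ with this property. Suppose that $E\subset\X$ is compact and that $a\colon E\to\R$ and $b\colon E\to\X$ satisfy $|a|,\|b\|\le\varepsilon$ and
\begin{equation}\label{whitney}
 \|b(y)-b(x)\|\le\varepsilon\|y-x\|,\qquad
 |a(y)-a(x)-\langle b(x),y-x\rangle|\le\varepsilon\|y-x\|^2
\end{equation}
on $E$. Then some $h\in C^1(\X)$ has a $C_n\varepsilon$-Lipschitz gradient that agrees with $b$ on $E$.

\section{The NPG Method with Average or Max Line Search and Convergence Results}\label{S:KL}

Algorithm~\ref{Alg} contains both methods of \cite{JW1}. We omit the stopping test and call an infinite sequence $\{x^k\}$ generated by it an \emph{NPG sequence}.

\begin{algorithm}[ht]
\caption{NPG Method with Average or Max Line Search}\label{Alg}
\begin{algorithmic}[1]
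\REQUIRE $\tau>1$, $0<\gamma_{\min}\le\gamma_{\max}<\infty$, $\delta\in(0,1)$, $x^0\in\dom q$, and either $p_{\min}\in(0,1]$ (average case) or an integer $m\ge0$ (max case).
\STATE Put $R_0:=q(x^0)$.
\FOR{$k=0,1,2,\dots$}
\STATE Pick $\gamma_k^0\in[\gamma_{\min},\gamma_{\max}]$. For $\gamma=\gamma_k^0,\tau\gamma_k^0,\tau^2\gamma_k^0,\dots$, find a minimizer $y$ of
\begin{equation}\label{sub}
 x\mapsto f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\frac\gamma2\|x-x^k\|^2+g(x),
\end{equation}
and stop at the first $\gamma$ for which
\begin{equation}\label{acc}
 q(y)\le R_k-\frac{\delta\gamma}2\|y-x^k\|^2.
\end{equation}
\STATE Put $\gamma_k:=\gamma$ and $x^{k+1}:=y$.
\STATE Average case: pick $p_k\in[p_{\min},1]$ and put $R_{k+1}:=(1-p_k)R_k+p_kq(x^{k+1})$.
\STATE Max case: put $R_{k+1}:=\max\{q(x^{k+1-j}):0\le j\le\min\{m,k+1\}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{A}\leavevmode
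\begin{enumerate}[(a)]
\item $\inf q>-\infty$.
\item $g+\frac{\gamma'}2\|\cdot\|^2$ is bounded from below for some $\gamma'<\gamma_{\min}$.
\item $\nabla f$ is locally Lipschitz continuous.
\end{enumerate}
\end{assumption}

Condition (b) is the one used in \cite{JW2}. It holds whenever $g$ has an affine minorant, as assumed in \cite{JW1}. Let $M:=1$ in the average case and $M:=m+1$ in the max case, and put
\[
 d_k:=\|x^{k+1}-x^k\|,\qquad \Delta_k:=R_k-R_{k+M}.
\]
The next proposition gathers the basic estimates. Its argument for the max case is due to Jia and Wang \cite[Proposition~5.1]{JW2}.

\begin{proposition}\label{P:basic}
Under Assumption~\ref{A}, the inner loops are finite, $q(x^k)\le R_k$, and $\{R_k\}$ is nonincreasing. If $\bar x$ is an accumulation point of $\{x^k\}$, then $R_k\to q(\bar x)$ and $0\in\partial q(\bar x)$. Moreover, there are $A,\kappa_0\ge1$ such that
\begin{equation}\label{basic}
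 d_k\le A\sqrt{\Delta_k},\qquad
 \sigma_\kappa(x^{k+1})\le A\sqrt{\Delta_k},\qquad
 0\le R_k-q(x^{k+1})\le A\Delta_k
\end{equation}
whenever $x^k\in B_1(\bar x)$ and $\kappa\ge\kappa_0$.
\end{proposition}

\begin{proof}
Suppose that $q(x^k)\le R_k\le q(x^0)$. By Assumption~\ref{A}(b), the function \eqref{sub} has minimizers. Each of them satisfies
\[
 \langle\nabla f(x^k),y-x^k\rangle+\frac\gamma2\|y-x^k\|^2+g(y)\le g(x^k)\le q(x^0)-f(x^k).
\]
By (b) again, the trial points $y$ stay in a bounded set if $x^k$ does, uniformly in $\gamma\ge\gamma_{\min}$. If $L$ is a Lipschitz constant of $\nabla f$ on a ball containing $x^k$ and these points, the descent lemma gives
\begin{equation}\label{desc}
 q(y)\le q(x^k)-\frac{\gamma-L}2\|y-x^k\|^2.
\end{equation}
Thus \eqref{acc} holds once $(1-\delta)\gamma\ge L$, so $\gamma_k\le\bar\gamma:=\max\{\gamma_{\max},\tau L/(1-\delta)\}$. Both updates give $q(x^{k+1})\le R_{k+1}\le R_k$, and the first assertions follow by induction.

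Applying the boundedness statement $M$ times, we find a single ball that contains $x^k,\dots,x^{k+M}$, the trial points of iterations $k,\dots,k+M-1$, and $B_1(x^{k+1})$, for every $k$ with $x^k\in B_1(\bar x)$. Let $L$ and $\bar\gamma$ refer to this ball, and consider such a $k$.

In the average case, $R_k-q(x^{k+1})=\Delta_k/p_k\le\Delta_k/p_{\min}$. In the max case, put $E_j:=R_k-q(x^{k+j})$. For $1\le j\le m$, the relations \eqref{desc}, \eqref{acc} and $R_{k+j}\le R_k$ give
\[
 E_j\le E_{j+1}+\frac L2d_{k+j}^2\le\Big(1+\frac L{\delta\gamma_{\min}}\Big)E_{j+1}.
\]
Since $\Delta_k=\min\{E_1,\dots,E_{m+1}\}$, we get $E_1\le(1+L/(\delta\gamma_{\min}))^m\Delta_k$. This proves the third estimate in \eqref{basic}, and the first follows from \eqref{acc} after enlarging $A$.

The minimality of $x^{k+1}$ in \eqref{sub} means that, for all $y\in\X$,
\[
 g(y)\ge g(x^{k+1})-\langle\nabla f(x^k)+\gamma_k(x^{k+1}-x^k),y-x^{k+1}\rangle-\frac{\gamma_k}2\|y-x^{k+1}\|^2.
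\]
Adding the lower quadratic estimate for $f$ on $B_1(x^{k+1})$ shows that
\[
 w^{k+1}:=\nabla f(x^{k+1})-\nabla f(x^k)-\gamma_k(x^{k+1}-x^k)\in\partial_{\kappa_0}q(x^{k+1}),
\]
where $\kappa_0:=\max\{1,\bar\gamma+L\}$. As $\|w^{k+1}\|\le\kappa_0d_k$, the second estimate follows after enlarging $A$ once more.

Finally, $\{R_k\}$ converges by Assumption~\ref{A}(a), so $\Delta_k\to0$. Along a subsequence with $x^k\to\bar x$ we therefore have $x^{k+1}\to\bar x$ and $w^{k+1}\to0$. Inequality \eqref{prox} with $y=\bar x$, together with lower semicontinuity, gives $q(x^{k+1})\to q(\bar x)$ along it. Hence $0\in\partial q(\bar x)$, and $R_k\to q(\bar x)$ by \eqref{basic}.
\end{proof}

Given an accumulation point $\bar x$, we write from now on
\[
 r_k:=\|x^k-\bar x\|,\qquad t_k:=R_k-q(\bar x),\qquad u_k:=q(x^{k+1})-q(\bar x),\qquad C_0:=24MA^3.
\]
Then $t_k\downarrow0$ and $\Delta_k=t_k-t_{k+M}\le t_k$. It will matter that $C_0$ does not depend on $\kappa\ge\kappa_0$. From \eqref{basic} we also record that
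\begin{equation}\label{low}
 u_k\le t_k/2\quad\Longrightarrow\quad\Delta_k\ge t_k/(2A).
\end{equation}

\begin{lemma}\label{L:length}
Let $0\le\alpha\le\beta$ and $\kappa\ge\kappa_0$. Let $J$ be a set of indices $k$ that satisfy \eqref{basic} and $t_k\in[\alpha,\beta]$. Suppose that each superlevel set of $v\colon(\alpha,\beta]\to[0,\infty]$ has at most $N$ connected components, and that $\sigma_\kappa(x^{k+1})\ge1/v(u_k)$ for all $k\in J$ with $u_k>\alpha$. Then
\[
 \sum_{k\in J}d_k\le C_0\Big((N+1)\sqrt\beta+\int_\alpha^\beta v(t)\,dt\Big).
\]
\end{lemma}

\begin{proof}
Put $a_k:=A\sqrt{\Delta_k}$. For $s>0$ let
\[
 J(s):=\{k\in J:s/2<a_k\le s\},\qquad V(s):=\{t\in(\alpha,\beta]:v(t)\ge1/s\}.
\]
If $k\in J(s)$, then $\Delta_k\le s^2$, $t_k-s^2\le u_k\le t_k$, and $\sigma_\kappa(x^{k+1})\le s$. Consequently $u_k\in[\alpha-s^2,\alpha]\cup V(s)$. This set can be covered by at most $N+1+|V(s)|/s^2$ intervals of length $s^2$, where $|\cdot|$ is Lebesgue measure.

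Let $[a,a+s^2]$ be one of them. If it contains $u_k$ with $k\in J(s)$, then $(t_{k+M},t_k]$ lies in $[a-s^2,a+2s^2]$ and has length $\Delta_k>s^2/(4A^2)$. Since $\{t_k\}$ is monotone, no number belongs to more than $M$ of the intervals $(t_{k+M},t_k]$. There are thus at most $12MA^2$ such indices, and
\[
 \#J(s)\le12MA^2\big(N+1+|V(s)|/s^2\big).
\]
An index $k\in J$ belongs to $J(s)$ exactly for $s\in[a_k,2a_k)$, and $a_k\le A\sqrt\beta$. Therefore
\[
 \sum_{k\in J}d_k\le\sum_{k\in J}a_k=\int_0^{2A\sqrt\beta}\#J(s)\,ds.
\]
The claim follows because $\int_0^\infty|V(s)|s^{-2}\,ds=\int_\alpha^\beta v(t)\,dt$ by Tonelli's theorem.
\end{proof}

As a first application we recover convergence of the whole sequence, which is known from \cite{KaL,JW2}.

\begin{proposition}\label{P:conv}
Let Assumption~\ref{A} hold, and let $q$ have the KL property at an accumulation point $\bar x$ of an NPG sequence. Then $x^k\to\bar x$, and for all large $k$,
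\begin{equation}\label{tail}
 \sum_{j\ge k}d_j\le C_0\big(2\sqrt{t_k}+\chi(t_k)\big).
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\eta\le1$. Choose $k_0$ with $t_{k_0}<\eta$ and
\[
 r_{k_0}+C_0\big(2\sqrt{t_{k_0}}+\chi(t_{k_0})\big)+A\sqrt{t_{k_0}}<\eta.
\]
Suppose that $x^{k_0},\dots,x^k\in B_\eta(\bar x)$. Apply Lemma~\ref{L:length} with $J=\{k_0,\dots,k-1\}$, $\alpha=0$, $\beta=t_{k_0}$, $v=\chi'$ and $N=1$. Together with $d_k\le A\sqrt{t_{k_0}}$, it gives $x^{k+1}\in B_\eta(\bar x)$. So all later iterates lie in this ball. The lemma with $J=\{j:j\ge k\}$ and $\beta=t_k$ now yields \eqref{tail}, and hence convergence.
\end{proof}

In this situation \eqref{basic} holds for all large $k$. If some $t_k$ vanishes, the sequence is eventually constant. We can now prove the first main result.

\begin{theorem}\label{T:radial}
Let Assumption~\ref{A} hold, and let $\bar x$ be an accumulation point of an NPG sequence. Suppose that $q$ has some KL exponent $\theta\in(0,1]$ at $\bar x$, and let $\lambda$ be any radial exponent of $q$ at $\bar x$. Then $x^k\to\bar x$, and the following statements hold.
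\begin{enumerate}[(i)]
\item If $\lambda=\frac12$, then $t_{k+M}\le\beta t_k$ for some $\beta<1$ and all large $k$, and $\{x^k\}$ converges R-linearly.
\item If $\lambda<\frac12$, then $R_k-q(\bar x)=O\big(k^{-\frac1{1-2\lambda}}\big)$ and $\|x^k-\bar x\|=O\big(k^{-\frac\lambda{1-2\lambda}}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Convergence follows from Proposition~\ref{P:conv}, and we may assume that all $t_k$ are positive. Put
\[
 \ell(t):=\sum_{k:\,t_k\le t}d_k,\qquad \theta':=\min\{\theta,\lambda\}.
\]
By \eqref{tail}, $\ell(t)=O(t^{\theta'})$ as $t\downarrow0$. We improve this to $O(t^\lambda)$.

Fix $\kappa\ge\kappa_0$ with $C_0(\log2)/\kappa\le1-2^{-\theta'/2}$, and take $c$ from \eqref{radial}. If $t_k\le t$, then $r_k,r_{k+1}\le\ell(t)$. For small $t$, Lemma~\ref{L:length} therefore applies to $J=\{k:t/2<t_k\le t\}$, with $\alpha=t/2$, $\beta=t$, $N=1$ and the decreasing function
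\[
 v(u)=\frac{\ell(t)}{\kappa u}+\frac{u^{\lambda-1}}c.
\]
It gives $\ell(t)-\ell(t/2)\le(1-2^{-\theta'/2})\ell(t)+Ct^\lambda$, that is,
\[
 \ell(t)\le2^{\theta'/2}\big(\ell(t/2)+Ct^\lambda\big).
\]
Iterating $j$ times, we obtain
\[
 \ell(t)\le2^{j\theta'/2}\ell(2^{-j}t)+Ct^\lambda\sum_{i=0}^{j-1}2^{(i+1)\theta'/2-i\lambda}.
\]
As $j\to\infty$, the first term vanishes and the sum stays bounded. Hence $\ell(t)=O(t^\lambda)$, and
\begin{equation}\label{rt}
 r_k,\ r_{k+1}\le Ct_k^\lambda\qquad\text{for all large }k.
\end{equation}

If $u_k>t_k/2$, then \eqref{radial} and \eqref{rt} give $\sigma_\kappa(x^{k+1})\ge ct_k^{1-\lambda}$. Using \eqref{basic} in this case and \eqref{low} otherwise, we find
\[
 t_k-t_{k+M}\ge ct_k^{2-2\lambda}\qquad\text{for all large }k.
\]
For $\lambda=\frac12$ this is the contraction in (i). For $\lambda<\frac12$, convexity of $t\mapsto t^{2\lambda-1}$ gives $t_{k+M}^{2\lambda-1}-t_k^{2\lambda-1}\ge(1-2\lambda)c$, so $t_k=O(k^{-1/(1-2\lambda)})$. The statements on $x^k$ follow from \eqref{rt}.
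\end{proof}

For $\theta<\frac12$, the choice $\lambda=\theta$ gives \eqref{old}. A much larger $\lambda$ may be available.

\begin{example}\label{E:horn}
For an integer $\nu\ge1$, let $g=0$, $\bar x=0$ and
\[
 q(x)=x_1^{2\nu}x_2^2+\max\{0,|x_2|-x_1^2\}^2,\qquad x\in\R^2.
\]
This function is semialgebraic and has a locally Lipschitz gradient. On the parabola $x_2=x_1^2$ we have $q=x_1^{2\nu+4}$ and $\|\nabla q\|\asymp x_1^{2\nu+2}$. Every KL exponent at $0$ thus satisfies $\theta\le1/(\nu+2)$, and \eqref{old} gives at best $\|x^k\|=O(k^{-1/\nu})$.

However, $\frac12$ is a radial exponent. Indeed, $x_2\partial_2q\ge2q$, so $\|\nabla q(x)\|<\kappa q(x)/\|x\|$ forces $|x_2|>2\|x\|/\kappa$. If also $\|x\|\le\min\{1,1/\kappa\}$, then $x_1^2\le|x_2|/2$, and hence $\|\nabla q(x)\|\ge|x_2|\ge\sqrt{q(x)/2}$. By Theorem~\ref{T:radial}, every NPG sequence that accumulates at $0$ converges R-linearly. Such sequences exist, for instance those starting on the $x_2$-axis.
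\end{example}

\section{The NPG Method for Definable Objectives and Exact Rates}\label{S:def}

We now turn to lower bounds and optimality. The following assumption is in force throughout this section. It concerns only the sum $q$, and it covers, for example, a real-analytic $f$ with a semialgebraic $g$.

\begin{assumption}\label{A:def}
The function $q$ is lower semicontinuous and bounded from below, $\bar x\in\dom q$, and the restriction of $q$ to $B_{\bar\rho}(\bar x)\cap\dom q$ is definable for some $\bar\rho>0$.
\end{assumption}

After a translation, $\bar x=0$ and $q(\bar x)=0$. We consider only $\kappa\ge2/\bar\rho$, so that $\partial_\kappa q$ and $\sigma_\kappa$ are definable on $B_{\bar\rho/2}(0)$.

A \emph{scale} is a positive definable function $\varphi$ on an interval $(0,\varepsilon)$ with $\varphi(0+)=0$. By (D1), it is $C^2$ with $\varphi'>0$ near $0$. The quotient of two scales has a limit in $[0,\infty]$, so their classes under $\asymp$ are totally ordered. If $\xi$ is a definable curve with $\|\xi\|=O(\varphi)$, then (D1) and l'H\^opital's rule give
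\begin{equation}\label{hop}
 \lim_{t\downarrow0}\frac{\xi'(t)}{\varphi'(t)}=\lim_{t\downarrow0}\frac{\xi(t)}{\varphi(t)}.
\end{equation}
We call $\varphi$ \emph{flat} if $\varphi(t)/\sqrt t\to\infty$. In that case l'H\^opital's rule shows that $t\varphi'(t)^2\to\infty$ and that $\psi:=\varphi^{-1}$ satisfies $\psi'(r)=o(r)$. By (D1), $\varphi$ is then concave and $\psi$ is convex near $0$.

\begin{definition}
A \emph{valley} of $q$ at $0$ is a definable curve $\xi\colon(0,\varepsilon)\to\X$ with $\xi(0+)=0$ and $q(\xi(t))=t$ such that, for some $\kappa$, the product $\sigma_\kappa(\xi(t))\|\xi'(t)\|$ stays bounded as $t\downarrow0$. Its scale is $\varphi_\xi:=\|\xi\|$. The valley is \emph{flat} if $\varphi_\xi$ is flat. Two valleys are \emph{equivalent} if their scales are related by $\asymp$.
\end{definition}

Thus, on a valley, the slope of $q$ is comparable to its slope along the curve. For a flat valley, put $\psi_\xi:=\varphi_\xi^{-1}$ and let $z_\xi$ solve
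\begin{equation}\label{ode}
 z'=-\psi_\xi'(z)
\end{equation}
with a small positive initial value. Then $z_\xi$ decreases to $0$ on $[0,\infty)$. It does so more slowly than any exponential, since $z_\xi'/z_\xi\to0$.

\begin{lemma}\label{L:curve}\leavevmode
\begin{enumerate}[(a)]
\item If a curve $\xi$ and the function $q\circ\xi$ are differentiable at $t$, then $(q\circ\xi)'(t)=\langle w,\xi'(t)\rangle$ for all $w\in\partial_\kappa q(\xi(t))$. In particular, if $q\circ\xi$ is the identity, then $\|\xi'(t)\|\ge1/\sigma_\kappa(\xi(t))$.
\item Let $\xi_a\colon D_a\to\X$, $D_a\subset\R$, be a definable family of maps. There is a definable family of finite sets $Z_a$ such that, on each component of $\R\setminus Z_a$, the map $\xi_a$ is either nowhere defined, or is $C^1$ with each coordinate constant or strictly monotone. Moreover, $\int_{D_a}\|\xi_a'\|\le C\sup\|\xi_a\|$ with $C$ independent of $a$.
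\item Let $\varphi$ be a scale and $K>0$. For all small $t>0$, every $x$ with $q(x)=t$ and $\|x\|\le K\varphi(t)$ satisfies $\sigma_\kappa(x)\varphi'(t)\ge1/(2K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{prox}, the function $s\mapsto q(\xi(s))-\langle w,\xi(s)\rangle+\frac\kappa2\|\xi(s)-\xi(t)\|^2$ has a local minimum at $t$. Its derivative there vanishes.

(b) Call $t$ regular if, on a neighborhood of $t$, the map $\xi_a$ is nowhere defined, or is $C^1$ with each coordinate derivative of constant sign ($+$, $-$ or $0$). Let $Z_a$ be the set of the remaining points. It is finite by (D1), and $\#Z_a\le N$ uniformly by (D2). Summing the variations of the coordinates gives the bound with $C=2n(N+1)$.

(c) Otherwise the inequality fails at some $x$ for every small $t$, since the set of such $t$ is definable. By (D3) we can select these points as a definable curve $\xi(t)$. Part (a) gives $\|\xi'\|/\varphi'>2K$, whereas the limit of this quotient is at most $K$ by \eqref{hop}.
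\end{proof}

Part (c) is a form of the Bochnak--{\L}ojasiewicz inequality used in \cite{KMP}. For a valley $\xi$, \eqref{hop} shows that $\xi/\varphi_\xi$ and $\xi'/\varphi_\xi'$ tend to the same unit vector. With part (a), this gives
\begin{equation}\label{valley}
 \sigma_\kappa(\xi(t))\asymp1/\varphi_\xi'(t),
\end{equation}
uniformly for all large $\kappa$. The next result is a nonsmooth analogue of the finiteness of characteristic exponents, and its proof follows the idea of \cite{KMP,KP}.

\begin{proposition}\label{P:finite}
There are only finitely many equivalence classes of valleys at $0$.
\end{proposition}

\begin{proof}
Let $W_\kappa$ be the set of nonzero $x\in B_{\bar\rho/2}(0)$ for which some nonzero $w\in\partial_\kappa q(x)$ satisfies $\langle w,x\rangle\ge\|w\|\|x\|/\kappa$. By (D2), the sets
\[
 D_{\kappa,t}:=\{\|x\|:x\in W_\kappa,\ q(x)=t\}
\]
have at most $N$ components, with $N$ independent of $\kappa$ and $t$. For $r\in D_{\kappa,t}$ select, definably in $(\kappa,t,r)$, a unit vector $\omega(r)$ with $r\omega(r)\in W_\kappa$ and $q(r\omega(r))=t$. For all but finitely many $r$, Lemma~\ref{L:curve}(a) gives $\langle w,\omega(r)+r\omega'(r)\rangle=0$, where $w$ is as in the definition of $W_\kappa$. Hence $\|\omega'(r)\|\ge1/(\kappa r)$, and Lemma~\ref{L:curve}(b) yields $\int_{D_{\kappa,t}}dr/r\le C\kappa$. Two numbers in the same component of $D_{\kappa,t}$ therefore have ratio at most $e^{C\kappa}$.

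Along a valley $\xi$ there are subgradients $w$ with $\langle w,\xi'\rangle=1$ and $\|w\|\|\xi'\|$ bounded. Since $\xi$ and $\xi'$ have the same limiting direction, $\xi(t)\in W_\kappa$ for large $\kappa$ and small $t$. Given $N+1$ valleys, take a common $\kappa$. For each small $t$, two of their scales have values in the same component of $D_{\kappa,t}$. Some pair occurs along a sequence $t\downarrow0$. The quotient of these two scales has a limit, which must then be finite and positive. So there are at most $N$ classes.
\end{proof}

For fixed $\kappa$, for $0<\rho<\bar\rho/6$ and for $t>0$, define
\[
 v_\rho(t):=\sup\{1/\sigma_\kappa(x):\|x\|\le3\rho,\ q(x)=t\},\qquad\sup\emptyset:=0.
\]
We bound the integral of $v_\rho$ by the length of a curve of nearly minimal slope, as in the talweg construction of \cite{Kur,BDLM}, while keeping track of $\rho$.

\begin{lemma}\label{L:levels}
For each $\varepsilon>0$ there are $N\in\N$, $\hat\rho,\hat t>0$ and a finite, possibly empty, family $\mathcal F$ of increasing scales on $(0,\hat t)$ such that the following holds for $0<\rho<\hat\rho$. Each superlevel set of $v_\rho$ has at most $N$ components. If $0<\alpha\le\beta<\hat t$ and $\int_\alpha^\beta v_\rho>\varepsilon\rho$, then $\varphi(s)=\rho$ for some $\varphi\in\mathcal F$ and $s\in[\alpha,\beta]$.
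\end{lemma}

\begin{proof}
The number $N$ comes from (D2). For fixed $\rho$, the set $\{v_\rho=\infty\}$ is finite. Otherwise it contains an interval, on which we can select a definable family of curves $\xi_a$, $a>0$, in $B_{3\rho}(0)$ with $q(\xi_a(t))=t$ and $\sigma_\kappa(\xi_a(t))\le1/a$. Then $\|\xi_a'\|\ge a$ almost everywhere, which contradicts Lemma~\ref{L:curve}(b) for large $a$.

Where $0<v_\rho(t)<\infty$, select definably a point $\xi_\rho(t)\in B_{3\rho}(0)$ with $q(\xi_\rho(t))=t$ and $1/\sigma_\kappa(\xi_\rho(t))\ge v_\rho(t)/2$. Then $v_\rho\le2\|\xi_\rho'\|$ almost everywhere on this set. Take the sets $Z_\rho$ from Lemma~\ref{L:curve}(b). Enlarge them by the points, in each remaining interval, at which a strictly monotone coordinate of $\xi_\rho$ equals $i\varepsilon\rho/(2n)$ for an integer $i$. Only $|i|\le6n/\varepsilon$ can occur, so the enlarged sets are finite and still form a definable family.

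Suppose that $[\alpha,\beta]$ misses $Z_\rho$. Then either $v_\rho=0$ almost everywhere on it, or each coordinate of $\xi_\rho$ is monotone on it and varies by at most $\varepsilon\rho/(2n)$. In both cases $\int_\alpha^\beta v_\rho\le\varepsilon\rho$.

By (D1) and (D2), for small $\rho$ the positive elements of $Z_\rho$ are given by finitely many continuous monotone definable functions of $\rho$. Those that do not tend to $0$ stay above some $\hat t>0$ for small $\rho$. The others are strictly increasing. After decreasing $\hat t$, their inverses form the required family $\mathcal F$.
\end{proof}

We are ready for the second main result.

\begin{theorem}\label{T:exact}
Let Assumptions~\ref{A} and~\ref{A:def} hold, and let $\bar x$ be an accumulation point of an NPG sequence. Then $x^k\to\bar x$, and exactly one of the following holds.
\begin{enumerate}[(i)]
\item Both $\{x^k\}$ and $\{R_k\}$ converge R-linearly.
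\item There are a flat valley $\xi$, unique up to equivalence, and $C\ge1$ such that, for all large $k$,
\begin{equation}\label{exact}
 \|x^k-\bar x\|\asymp\varphi_\xi\big(R_k-q(\bar x)\big),\qquad
 \frac1Cz_\xi(Ck)\le\|x^k-\bar x\|\le Cz_\xi(k/C).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Convergence follows from Proposition~\ref{P:conv} and (D5), applied to $q$ plus the indicator function of $B_{\bar\rho}(0)$. We may assume that all $t_k$ are positive. Fix $\kappa\ge\max\{\kappa_0,2/\bar\rho\}$. The lower bound in \eqref{exact} excludes R-linear convergence, and the first relation determines the class of $\xi$. It remains to show that one of the alternatives occurs.

\smallskip\noindent\textbf{Case 1: $r_k=O(\sqrt{t_k})$.}
If $u_k>t_k/2$, then $r_{k+1}\le C\sqrt{u_k}$. For large $k$, Lemma~\ref{L:curve}(c) with $\varphi(t)=\sqrt t$ then gives $\sigma_\kappa(x^{k+1})\ge c\sqrt{t_k}$. By \eqref{basic} and \eqref{low}, we get $\Delta_k\ge ct_k$ for all large $k$. This proves (i).

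\smallskip\noindent\textbf{Case 2: $\limsup r_k/\sqrt{t_k}=\infty$.}
We prove (ii) in five steps.

\smallskip\noindent\emph{Step 1: division into blocks.}
Apply Lemma~\ref{L:levels} with $\varepsilon:=1/(4C_0)$. Choose $H\ge8C_0(N+1)$ large, and then decrease $\hat t$, so that on $(0,\hat t)$ the following hold for all $\varphi,\tilde\varphi\in\mathcal F$:
\begin{equation}\label{sep}
\begin{aligned}
 \varphi(t)&<H\sqrt t&&\text{if $\varphi$ is not flat},\\
 \varphi(t)&\ge4H\sqrt t&&\text{if $\varphi$ is flat},\\
 \tilde\varphi(t)&<\varphi(t)/4&&\text{if $\tilde\varphi=o(\varphi)$}.
\end{aligned}
\end{equation}
Take $k_0$ with $r_{k_0}\ge H\sqrt{t_{k_0}}$, so large that \eqref{basic}, $t_k<\hat t$ and $r_k<\hat\rho$ hold for all $k\ge k_0$.

Suppose that $k_i$ has been defined and that $\rho_i:=r_{k_i}\ge H\sqrt{t_{k_i}}$. Let $k_{i+1}$ be the first index $k>k_i$ with $r_k\notin(\rho_i/2,2\rho_i)$. It exists because $r_k\to0$. Since $d_k\le A\sqrt{t_{k_i}}\le\rho_i/4$ for $k\ge k_i$, we have
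\begin{equation}\label{block}
 \rho_i/4\le r_k\le3\rho_i\qquad(k_i\le k\le k_{i+1}).
\end{equation}
Put $I_i:=[t_{k_{i+1}},t_{k_i}]$. Lemma~\ref{L:length} with $v=v_{\rho_i}$ gives
\[
 \frac{\rho_i}2\le\sum_{k=k_i}^{k_{i+1}-1}d_k\le\frac{\rho_i}8+C_0\int_{I_i}v_{\rho_i},
\]
and therefore
\begin{equation}\label{mass}
 \int_{I_i}v_{\rho_i}>\varepsilon\rho_i.
\end{equation}
By Lemma~\ref{L:levels}, there are $\varphi_i\in\mathcal F$ and $s_i\in I_i$ with $\varphi_i(s_i)=\rho_i\ge H\sqrt{s_i}$. By \eqref{sep}, $\varphi_i$ is flat, and so
\[
 \rho_{i+1}\ge\varphi_i(s_i)/4\ge H\sqrt{s_i}\ge H\sqrt{t_{k_{i+1}}}.
\]
The construction thus continues for all $i$.

\smallskip\noindent\emph{Step 2: the scale stabilizes.}
Since $s_{i+1}\le s_i$, we have
\[
 \varphi_{i+1}(s_i)\ge\varphi_{i+1}(s_{i+1})=\rho_{i+1}\ge\varphi_i(s_i)/4.
\]
By \eqref{sep}, $\varphi_{i+1}=o(\varphi_i)$ is impossible. The classes of the $\varphi_i$ hence form a monotone sequence in a finite totally ordered set, and they are eventually constant. Let the flat scale $\varphi$ represent the final class, so that $\varphi(s_i)\asymp\rho_i$. For $t\in I_i$ we have $s_{i+1}\le t\le s_{i-1}$, and $\rho_{i\pm1}\asymp\rho_i$ by \eqref{block}. It follows that
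\begin{equation}\label{scale}
 \varphi(t)\asymp\rho_i\ \text{ uniformly for }t\in I_i,\qquad\text{and}\qquad r_k\asymp\varphi(t_k).
\end{equation}

\smallskip\noindent\emph{Step 3: the scale comes from a valley.}
Choose $K$ with $3\rho_i\le K\varphi(t)$ for all $t\in I_i$ and all large $i$, and put
\[
 b(t):=\frac1{\varphi'(t)}\sup\{1/\sigma_\kappa(x):q(x)=t,\ \|x\|\le K\varphi(t)\}.
\]
By (D1) and Lemma~\ref{L:curve}(c), $b$ has a finite limit $b_0$ at $0$. We have $v_{\rho_i}\le b\varphi'$ on $I_i$. If $b_0=0$, this gives $\int_{I_i}v_{\rho_i}=o(\varphi(t_{k_i}))=o(\rho_i)$, contrary to \eqref{mass}. So $b_0>0$.

By (D3), there is a definable curve $\xi$ with $q(\xi(t))=t$, $\|\xi\|\le K\varphi$ and $\sigma_\kappa(\xi)\varphi'\le2/b_0$ near $0$. Lemma~\ref{L:curve}(a) yields
\[
 1\le\sigma_\kappa(\xi)\|\xi'\|\le\frac2{b_0}\,\frac{\|\xi'\|}{\varphi'}.
\]
By \eqref{hop}, the right-hand side tends to the finite number $(2/b_0)\lim\|\xi\|/\varphi$. Hence $\xi$ is a valley and $\varphi_\xi\asymp\varphi$. In particular, $\xi$ is flat. From now on we take $\varphi=\varphi_\xi$, which preserves \eqref{scale}. This proves the first relation in \eqref{exact}.

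\smallskip\noindent\emph{Step 4: the upper bound.}
Let $\psi:=\varphi^{-1}$ and $T(r):=\int_r^{z_\xi(0)}du/\psi'(u)$. Then $T$ is the inverse of $z_\xi$, and $(T\circ\varphi)'=-(\varphi')^2$.

Let $k$ be large. If $u_k>t_k/2$, then $r_{k+1}\le C\varphi(u_k)$ by \eqref{scale} and concavity. Lemma~\ref{L:curve}(c) then gives $\sigma_\kappa(x^{k+1})\ge c/\varphi'(u_k)\ge c/\varphi'(t_k/2)$. If $u_k\le t_k/2$, we use \eqref{low} and $t\varphi'(t)^2\to\infty$. In both cases $\Delta_k\varphi'(t_k/2)^2\ge c$. As $\varphi'$ is decreasing,
\[
 T(\varphi(t_{k+M}/2))-T(\varphi(t_k/2))\ge\frac{\Delta_k}2\varphi'(t_k/2)^2\ge\frac c2.
\]
Thus $T(\varphi(t_k/2))\ge k/C$ for large $k$. With \eqref{scale} and $\varphi(t_k)\le2\varphi(t_k/2)$, this gives $r_k\le Cz_\xi(k/C)$.

\smallskip\noindent\emph{Step 5: the lower bound.}
Choose $K$ with $\varphi(t_{k_i})\le K\rho_i$ for large $i$. Convexity of $\psi$ gives $t_{k_i}\le K\rho_i\psi'(K\rho_i)$. By \eqref{basic}, $\sum_{k\ge k_i}d_k^2\le A^2Mt_{k_i}$, so the Cauchy--Schwarz inequality yields
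\[
 \frac{\rho_i^2}4\le\Big(\sum_{k=k_i}^{k_{i+1}-1}d_k\Big)^2\le(k_{i+1}-k_i)A^2MK\rho_i\psi'(K\rho_i).
\]
Since $4\rho_{i+1}\ge\rho_i$ and $\psi'$ is increasing, we obtain
\[
 T(4K\rho_{i+1})-T(4K\rho_i)\le\int_{K\rho_i}^{4K\rho_i}\frac{du}{\psi'(u)}\le\frac{3K\rho_i}{\psi'(K\rho_i)}\le12A^2MK^2(k_{i+1}-k_i).
\]
Summation gives $T(4K\rho_i)\le Ck_i$ for large $i$. For $k_i\le k<k_{i+1}$ we conclude that $r_k\ge\rho_i/2\ge z_\xi(Ck)/(8K)$.
\end{proof}

The third main result shows that no flat valley can be dropped from the list.

\begin{theorem}\label{T:converse}
Let Assumption~\ref{A:def} hold, let $\xi$ be a flat valley, and let $\gamma>0$. There are a concave function $f$ with Lipschitz gradient and a point $x^0$ with the following properties. The function $g:=q-f$ has an affine minorant. For $\gamma_k^0\equiv\gamma$, Algorithm~\ref{Alg} generates a unique sequence, whichever line search is used. This sequence converges to $\bar x$ and satisfies \eqref{exact} with the given $\xi$.
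\end{theorem}

\begin{proof}
Let $\psi:=\psi_\xi$ and $y(r):=\xi(\psi(r))$, with $y(0):=0$. Then $\|y(r)\|=r$, $q(y(r))=\psi(r)$, and $y'(r)$ tends to a unit vector $e$. For large $\kappa$, let $w(r)$ be the element of least norm in $\partial_\kappa q(y(r))$. By \eqref{valley} and (D1), $w(r)/\psi'(r)$ has a finite limit $\bar w$. Lemma~\ref{L:curve}(a) gives $\langle\bar w,e\rangle=1$. Since $q$ is bounded from below and $w$ is bounded near $0$, there is $\kappa'\ge\kappa$ such that, for all small $r>0$,
\begin{equation}\label{global}
 q(x)\ge q(y(r))+\langle w(r),x-y(r)\rangle-\frac{\kappa'}2\|x-y(r)\|^2\qquad\forall x\in\X.
\end{equation}

The matrix $\bar w\bar w^\top+I-ee^\top$ is positive definite and maps $e$ to $\bar w$. Let $P$ be $\mu$ times this matrix, with $\mu>0$ so large that $P\succeq(\kappa'+\gamma+1)I$. For small $r_0\in(0,1)$, define $r_{k+1}\in(0,r_k)$ and $x^k$ by
\[
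 r_k=r_{k+1}+\psi'(r_{k+1})/\mu,\qquad x^k:=y(r_k).
\]
This is possible because $\psi'$ is continuous and increasing with $\psi'(0+)=0$. We have $r_k\downarrow0$ and $r_{k+1}/r_k\to1$. Moreover,
\[
 \zeta_k:=w(r_{k+1})-P(x^k-x^{k+1})=\int_{r_{k+1}}^{r_k}\Big(\mu\frac{w(r_{k+1})}{\psi'(r_{k+1})}-Py'(r)\Big)dr.
\]
Both terms in the integrand are close to $\mu\bar w$ if $r_0$ is small. With $\varepsilon:=1/C_n$, we can therefore choose $r_0$ so that $\|\zeta_k\|\le\varepsilon(r_k-r_{k+1})$ for all $k$, and $\|y'\|\le2$ on $(0,r_0]$.

Define $b\colon[0,r_0]\to\X$ by $b(0)=0$, $b(r_k)=\sum_{j\ge k}\zeta_j$ and linear interpolation. Then $b$ is $\varepsilon$-Lipschitz. The function $a(r):=\int_0^r\langle b(u),y'(u)\rangle\,du$ satisfies
\[
 |a(s)-a(r)-\langle b(r),y(s)-y(r)\rangle|=\Big|\int_r^s\langle b(u)-b(r),y'(u)\rangle\,du\Big|\le\varepsilon|s-r|^2.
\]
Also $|s-r|\le\|y(s)-y(r)\|$ and $|a|,\|b\|\le\varepsilon$. Viewed as functions on $y([0,r_0])$, $a$ and $b$ thus satisfy \eqref{whitney}. We obtain a function $h$ with a $1$-Lipschitz gradient and $\nabla h(y(r))=b(r)$. Put
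\[
 \Psi(x):=\tfrac12\langle Px,x\rangle+h(x),\qquad f(x):=\tfrac\gamma2\|x\|^2-\Psi(x).
\]
Then $\Psi$ is strongly convex with modulus $\kappa'+\gamma$, and
\begin{equation}\label{match}
 \nabla\Psi(x^k)-\nabla\Psi(x^{k+1})=w(r_{k+1}).
\end{equation}
In particular, $f$ is concave with Lipschitz gradient, and $g=q-f$ has an affine minorant.

For this splitting, the function \eqref{sub} equals
\[
 Q_k(x):=q(x)+\Psi(x)-\Psi(x^k)-\langle\nabla\Psi(x^k),x-x^k\rangle\ge q(x).
\]
Strong convexity, \eqref{global} and \eqref{match} give $Q_k(x)\ge Q_k(x^{k+1})+\frac\gamma2\|x-x^{k+1}\|^2$ for all $x$. Hence $x^{k+1}$ is the unique minimizer. Taking $x=x^k$ shows that $q(x^{k+1})\le q(x^k)-\frac\gamma2d_k^2$, so the first trial point is accepted. The algorithm therefore generates $\{x^k\}$.

As $r_{k+1}/r_k\to1$, the convergence is not R-linear, and Theorem~\ref{T:exact}(ii) holds with some flat valley $\tilde\xi$. Infinitely many $k$ satisfy $u_k>t_k/2$, since otherwise \eqref{low} and \eqref{basic} would make $t_k$ and $d_k$ decay geometrically. For these $k$ we have $u_k\le t_{k+1}\le2u_k$, and so
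\[
 \varphi_\xi(u_k)=r_{k+1}\asymp\varphi_{\tilde\xi}(t_{k+1})\asymp\varphi_{\tilde\xi}(u_k).
\]
Thus $\xi$ and $\tilde\xi$ are equivalent. Steps 4 and 5 above apply to any flat scale satisfying \eqref{scale}, so \eqref{exact} holds with $\xi$.
\end{proof}

We now combine the three theorems. A \emph{run at $\bar x$} means an NPG sequence that accumulates at $\bar x$, for any splitting $q=f+g$ and any parameters satisfying Assumption~\ref{A}.

\begin{corollary}\label{C}
Under Assumption~\ref{A:def}, all runs at $\bar x$ converge R-linearly if and only if $q$ has no flat valley at $\bar x$.

Suppose in addition that the structure is polynomially bounded. Then
\[
 \Lambda:=\{\lambda\in(0,\tfrac12):\varphi_\xi(t)\asymp t^\lambda\text{ for some valley }\xi\}
\]
is finite, it consists of rational numbers in the semialgebraic and globally subanalytic cases, and the following statements hold.
\begin{enumerate}[(a)]
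\item Each run at $\bar x$ converges R-linearly or satisfies, for some $\lambda\in\Lambda$,
\[
 R_k-q(\bar x)\asymp k^{-\frac1{1-2\lambda}},\qquad\|x^k-\bar x\|\asymp k^{-\frac\lambda{1-2\lambda}}.
\]
\item Each $\lambda\in\Lambda$ occurs for some run at $\bar x$.
\item The function $q$ has a KL exponent at $\bar x$, and its largest radial exponent is $\lambda_*:=\min(\Lambda\cup\{\frac12\})$. If $\lambda_*<\frac12$, the bounds of Theorem~\ref{T:radial} with $\lambda=\lambda_*$ are attained.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion follows from Theorems~\ref{T:exact} and~\ref{T:converse}. In the polynomially bounded case, (D4) shows that each scale is asymptotic to some $at^\lambda$ with $\lambda>0$. By l'H\^opital's rule, its derivative is asymptotic to $a\lambda t^{\lambda-1}$. The scale is flat exactly if $\lambda<\frac12$. For a flat valley, \eqref{ode} then gives $z_\xi(s)\asymp s^{-\lambda/(1-2\lambda)}$. Proposition~\ref{P:finite} and the two theorems now yield the statements on $\Lambda$, as well as (a) and (b).

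The same asymptotics, applied to $\chi$ from (D5), give a KL exponent if $\partial q(\bar x)\ne\emptyset$. If $\partial q(\bar x)=\emptyset$, then $\dist(0,\partial q(x))$ is bounded away from zero for $(x,q(x))$ near $(\bar x,q(\bar x))$, and $1$ is a KL exponent.

Let $\lambda$ be a radial exponent, and let $\xi$ be a valley with $\varphi_\xi\asymp t^{\lambda'}$. By \eqref{valley}, $\sigma_\kappa(\xi(t))\asymp t^{1-\lambda'}\asymp t/\|\xi(t)\|$, uniformly for large $\kappa$. For large $\kappa$, the first term in \eqref{radial} thus exceeds $\sigma_\kappa(\xi(t))$. Hence $t^{1-\lambda}=O(t^{1-\lambda'})$, so $\lambda\le\lambda'$. This proves $\lambda\le\lambda_*$.

Suppose that $\lambda_*$ is not a radial exponent. Then \eqref{radial} fails for some $\kappa$, which we may enlarge, and for all $c,\eta>0$. The origin therefore lies in the closure of the definable set
\[
 \big\{(x,t,s):\|x\|\le\bar\rho/2,\ t=q(x)>0,\ \sigma_\kappa(x)\le\min\{\kappa t/\|x\|,\,st^{1-\lambda_*}\}\big\}.
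\]
Curve selection and reparametrization by $t$ give a definable curve $\xi$ with $\xi(0+)=0$, $q(\xi(t))=t$ and
\[
 \sigma_\kappa(\xi(t))\le\kappa t/\|\xi(t)\|,\qquad\sigma_\kappa(\xi(t))=o(t^{1-\lambda_*}).
\]
Write $\|\xi(t)\|\asymp t^{\lambda'}$. Then $\|\xi'(t)\|\asymp\|\xi(t)\|/t$, so the first inequality shows that $\xi$ is a valley. The second relation and \eqref{valley} give $\lambda'<\lambda_*$, contradicting the definition of $\lambda_*$. The last claim follows from (b).
\end{proof}

\begin{example}\leavevmode
\begin{enumerate}[(a)]
\item For $q(x)=x_1^2+x_2^4+x_3^6$ we have $\Lambda=\{\frac14,\frac16\}$. Indeed, the axes are valleys. Along any valley, some term $|x_i|^{a_i}$ is comparable to $q$. Then $q/|x_i|\le C\|\nabla q\|\le Cq/\|x\|$, which forces $q\asymp\|x\|^{a_i}$. So every run at $0$ is R-linear or has $\|x^k\|\asymp k^{-1/2}$ or $\|x^k\|\asymp k^{-1/4}$. No admissible rule for $\gamma_k^0$ produces an intermediate order.
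\item For $q(x)=\exp(-1/x^2)$ with $q(0)=0$, all valleys have the scale $(\log(1/t))^{-1/2}$. Runs at $0$ that are not R-linear exist, and they satisfy $|x^k|\asymp(\log k)^{-1/2}$. Here $\frac12$ is a radial exponent, because $|xq'(x)|/q(x)\to\infty$. The existence of some KL exponent can therefore not be dropped from Theorem~\ref{T:radial}.
\end{enumerate}
\end{example}

\section{Conclusion}\label{S:con}

For NPG methods with average or max line search and a locally Lipschitz gradient, the KL exponent in the known rate estimates can be replaced by a radial exponent. For definable objectives, the sublinear rates that occur at a point are exactly those of its finitely many classes of flat valleys. This list does not depend on the memory, the weights or the stepsize rule, although the constants do, and so may the class selected by a particular sequence.

The exact orders require definability, and the converse is allowed to choose the splitting $q=f+g$. We have not determined which valleys are selected for a prescribed splitting. Nor do we refine the R-linear alternative, for which \cite{LMS} gives faster rates in the max case when $\theta>\frac12$.

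\end{document}
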